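# Robust Improvement of the Residual Covariance Matrix Beyond Elliptical Models: Critical Dimension and Minimax Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the $p\times p$ residual sum of squares matrix, on $n\ge p$ degrees of freedom, in the linear model $Y=A\beta+e$. We compare estimators of the error covariance with $S/n$ under Stein's loss, for centred errors with a finite nonsingular covariance under which $S/n$ has finite risk. If the rows of $e$ are i.i.d. and $p\ge3$, then for every design one estimator lowers the risk by a fixed positive amount under all such laws. When the mean is known, this is impossible for $p\le2$, and impossible in every dimension for functions of $S$. We then allow rows that are merely exchangeable and uncorrelated, in designs with an intercept and no leverage equal to one. For $p\ge3$, $S/n$ is inadmissible exactly when there is a further regressor, and Haff's empirical Bayes estimators then dominate it. In this model we find the largest uniform risk reduction, up to a factor $1+o(1)$, when $p\to\infty$, $p/n$ stays away from one and the largest leverage tends to zero.

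**AMS Subject Classification:** 62C15; 62C12; 62C20; 62H12.

**Keywords and Phrases:** Covariance matrix, empirical Bayes estimators, exchangeable errors, distribution-free domination, Stein's loss.

## 1. Introduction

James and Stein [8] improved on the unbiased estimator of a normal covariance matrix, and Haff [7] showed that simple empirical Bayes estimators also do so. Kubokawa and Srivastava [12] carried the Stein–Haff identity and the minimax estimators over to elliptically contoured error matrices. Khodadadi and Tarami [10], whose paper is our starting point, studied Haff's estimators in that model; see [6] for later work.

An elliptically contoured error matrix is rotation invariant, and its rows are independent only if they are normal. These papers therefore leave open how much of the improvement is due to symmetry. For wider families, the results known to us concern oracle coefficients or large-sample limits [9], [13], [15]. In the other direction, many natural nonparametric estimators are admissible under squared error [14]. We know of no published finite-sample domination of the unbiased estimator under Stein's loss over all error distributions. Here we drop ellipticity, and find that the answer depends on the dimension and on the design.

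Consider the model
$$Y=A\beta+e,$$
where $Y$ is $N\times p$, $A$ is a known $N\times m$ matrix of rank $m$, and $n=N-m\ge p$. The case $m=0$ is that of a known mean. Put
$$M=I-A(A^tA)^{-1}A^t,\qquad S=Y^tMY,\qquad \hat\Sigma_1=S/n .$$
The leverages of the design are $h_i=1-M_{ii}$. We write $|B|$ for the determinant and $\|\cdot\|$ for the Euclidean or Frobenius norm. The loss is
$$L_1(\hat\Sigma,\Sigma)=\mathrm{tr}(\hat\Sigma\Sigma^{-1})-\log|\hat\Sigma\Sigma^{-1}|-p,$$
and $R_1$ is its expectation.

Let $\mathcal E$ be the class of laws under which the rows of $e$ are exchangeable, centred and uncorrelated, with a common positive definite covariance $\Sigma$, and $R_1(\hat\Sigma_1)<\infty$. Then $ES=n\Sigma$, and $S$ is almost surely nonsingular. Let $\mathcal I\subset\mathcal E$ consist of the laws with independent rows. The elliptical laws of [10], [12] with finite risk belong to $\mathcal E$, once the scale matrix is normalized to be the covariance.

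The *gain* of an estimator, and the *minimax gain* over a class $\mathcal F$, are
$$G(\hat\Sigma)=R_1(\hat\Sigma_1)-R_1(\hat\Sigma),\qquad \Gamma(\mathcal F)=\sup_{\hat\Sigma}\ \inf_{\beta,\ F\in\mathcal F}G(\hat\Sigma).$$
The supremum is over all estimators based on $Y$. Thus $\Gamma(\mathcal F)>0$ is a strong form of inadmissibility of $\hat\Sigma_1$.

We use Haff's estimators
$$\hat\Sigma=\frac1n\,[S+u\,t(u)I],\qquad u=(\mathrm{tr}\,S^{-1})^{-1},\tag{1}$$
with $t$ bounded, nonnegative and nonincreasing. We also use the triangular estimators of James and Stein,
$$\hat\Sigma=T\,\mathrm{diag}(d_1,\dots,d_p)\,T^t,\tag{2}$$
where $S=TT^t$ and $T$ is lower triangular with positive diagonal.

### 1.1 Synopsis

For independent errors we prove that $\Gamma(\mathcal I)>0$ for every design when $p\ge3$. For a known mean,
$$\Gamma(\mathcal I)>0\iff p\ge3 .$$
These statements are qualitative, since our general lower bounds are either not explicit or extremely small. We do not decide whether $\hat\Sigma_1$ is admissible when $m=0$ and $p=2$.

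For designs with an intercept and further regressors we obtain explicit bounds over the larger class $\mathcal E$. When $p\ge3$ and both $p/n$ and the leverages stay away from one, the minimax gain has order
$$\frac{p^3}{n^2}\Big(\frac{m-1}{N-1}\Big)^2\qquad(N\to\infty).$$
The first factor is the order of the James–Stein gain under normality. Hence a fixed fraction of that gain is distribution free if, in addition, $m/N$ stays away from zero. For small leverages and large $p$ we also find the sharp constant.

We do not treat quadratic loss, for which the best multiple of $S$ itself depends on the unknown fourth moments.

### 1.2 Residual Sums of Squares and Their Application

The following quantities take the place of the Stein–Haff identity. Let $Z=eB$, where $B$ is a nonrandom $p\times p$ matrix with $B^t\Sigma B=I$. For a column $z$ of $Z$ and a matrix $X$ made of $k$ other columns, put
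$$\mathrm{RSS}(z|X)=\min_b\|M(z-Xb)\|^2 .$$
We call $\delta_k\ge0$ a *deficit of order $k$* if $E\,\mathrm{RSS}(z|X)\le n-\delta_k$ for all such $B$, $z$ and $X$. Under normality one can take $\delta_k=k$.

First choose the columns of $B$ along eigenvectors of $\Sigma$. Then $u\,\mathrm{tr}\,\Sigma^{-1}$ is a harmonic mean, with nonrandom weights, of the $p$ residual sums of squares of order $p-1$. It is at most the corresponding arithmetic mean, so $E[u]\,\mathrm{tr}\,\Sigma^{-1}\le n-\delta_{p-1}$. Since $t$ is nonincreasing, $E[u\,t(u)]\le E[u]\,E[t(u)]$. Also
$$\log|I+utS^{-1}|\ge\log(1+t)\ge t-t^2/2 .$$
Therefore the estimator (1) satisfies
$$G=E\log|I+utS^{-1}|-\frac1nE[ut]\,\mathrm{tr}\,\Sigma^{-1}\ \ge\ E\Big[\frac{\delta_{p-1}}n\,t-\frac{t^2}2\Big].\tag{3}$$

Next let $\Sigma=LL^t$ be the Cholesky factorization, take $B=(L^t)^{-1}$, and let $v_j$ be the columns of $L^{-1}T$. The estimator (2) has $\mathrm{tr}(\hat\Sigma\Sigma^{-1})=\sum_jd_j\|v_j\|^2$. Moreover, $\sum_{j>k}\|v_j\|^2$ is the total of the residual sums of squares of the last $p-k$ columns of $Z$ on the first $k$. For constants $0<d_1\le\dots\le d_p$, summation by parts gives
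$$G\ \ge\ \sum_{k=1}^{p-1}(d_{k+1}-d_k)(p-k)\delta_k-\sum_{j=1}^p\big(nd_j-1-\log(nd_j)\big).\tag{4}$$
Equality holds if the residual sums of squares have means exactly $n-\delta_k$.

## 2. Main Results

We state four theorems, two for independent errors and two for exchangeable errors. The lemmas and proofs follow them, and the results quoted from elsewhere are in the Appendix.

If $M$ is diagonal, then $n$ rows of $e$ are observed exactly. They form a matrix $X$ with $S=X^tX$. For $p\ge3$, let $H$ be the orthogonal projection onto the span of the first two columns of $X$. Let $\phi$ be the value of $H_{ii}$ at the row $i$ that minimizes $|X_{i1}|$, averaged over ties. Put $\theta=(8n^2)^{-n}$, $\varepsilon=\theta/(16np)$ and
$$d_j=\frac{1+\varepsilon g_j}{n},\qquad g_1=-2,\quad g_2=-\theta\phi,\quad g_3=1+\theta\phi,\quad g_j=2\ \ (j\ge4).\tag{5}$$

**Theorem 2.1.** *Let $n\ge p\ge3$. Then $\Gamma(\mathcal I)>0$ for every design. More precisely:*

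*i) If $M$ is not diagonal, there is a constant $t>0$, depending only on $M$ and $p$, for which (1) has gain at least $t^2/2$ throughout $\mathcal I$.*

*ii) If $M$ is diagonal, then (2) with the weights (5) has gain at least $\theta^2/(64n^2p)$ throughout $\mathcal I$.*

*iii) If $M$ is diagonal, no function of $S$ has gain bounded below by a positive constant on $\mathcal I$.*

**Theorem 2.2.** *If $m=0$, $p\le2$ and $n\ge p$, then $\Gamma(\mathcal I)=0$.*

For the next two theorems, suppose that the column space of $A$ contains $\mathbf 1=(1,\dots,1)^t$. Write $\nu=N-1$ and $q=m-1$, so that $n=\nu-q$. When $q\ge1$, define
$$\kappa=\frac n\nu-\frac N{(N-2)q}\sum_{i=1}^N\Big(h_i-\frac mN\Big)^2,\qquad f(x)=\frac{qx}{\nu-x},\tag{6}$$
$$\lambda_1=0,\qquad \lambda_k=k-2+\frac{2(N-k-2)}{(N-2)(k+2)}\quad(2\le k\le p-1).\tag{7}$$
We shall see that $\max\{0,\,1-\max_ih_i-1/N\}\le\kappa\le n/\nu$.

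**Theorem 2.3.** *Let $n\ge p\ge3$, and let the design contain an intercept.*

*i) If $m=1$, then $\hat\Sigma_1$ is admissible over $\mathcal E$.*

*ii) Suppose that $m\ge2$ and that the column space of $A$ is not spanned by $\mathbf 1$ and one coordinate vector. Then $\delta=f(\kappa\lambda_{p-1})$ is positive. The estimator (1) has nonnegative gain throughout $\mathcal E$ whenever $t$ is nonincreasing and*
$$0\le t\le 2\delta/n .$$
*The choice $t=\delta/n$ has gain at least $\delta^2/(2n^2)$.*

Haff's range for normal errors is the same, with $p-1$ in place of $\delta$.

To describe the minimax gain, put
$$c_j=\nu-\frac{\nu q(\nu-p)}{(\nu-j)(\nu-j+1)},\qquad \Gamma^*=\sum_{j=1}^p\log\frac n{c_j},\qquad r=\frac{p^3q^2}{n^2\nu^2},\qquad \omega=\frac{n-p+1}n .$$

**Theorem 2.4.** *Let $n\ge p\ge3$ and $m\ge2$, and let the design contain an intercept. Then*
$$10^{-4}\kappa^2r\ \le\ \Gamma(\mathcal E)\ \le\ \Gamma^*\ \le\ \omega^{-3}r .\tag{8}$$
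*The estimator $\hat\Sigma_*$ given by (2) with $d_j=1/c_j$ satisfies, throughout $\mathcal E$,*
$$G(\hat\Sigma_*)\ \ge\ \Gamma^*-2\omega^{-4}\Big(1-\kappa+\frac2p\Big)r .\tag{9}$$
*In particular, if $p\to\infty$, $\limsup p/n<1$ and $\max_ih_i\to0$, then*
$$\Gamma(\mathcal E)\ \sim\ \inf_{\mathcal E}G(\hat\Sigma_*)\ \sim\ \Gamma^* .$$

The proofs start from three lemmas. With one regressor, the positivity behind the first is familiar from the theory of self-normalized sums; compare [5].

**Lemma 2.5.** *Let $(x_i,y_i)$, $1\le i\le n$, be i.i.d. in $\mathbb R^k\times\mathbb R$ with $Ey_1^2<\infty$. Let $H$ be the orthogonal projection onto the column space of the matrix $X$ with rows $x_i^t$. Then*
$$E[y^tHy]\ge n\,E[y_1^2H_{11}].$$

**Proof.** We need $E[y_1y_2H_{12}]\ge0$. By dominated convergence it suffices to prove this with $H$ replaced by $X(X^tX+\tau I)^{-1}X^t$, $\tau>0$. Condition on $x_3,\dots,x_n$, and put $a_i=(\tau I+\sum_{j\ge3}x_jx_j^t)^{-1/2}x_i$ for $i=1,2$. Inverting a $2\times2$ matrix gives
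$$H_{12}=\frac{a_1^ta_2}{(1+\|a_1\|^2)(1+\|a_2\|^2)-(a_1^ta_2)^2}=\sum_{s\ge0}\frac{(a_1^ta_2)^{2s+1}}{[(1+\|a_1\|^2)(1+\|a_2\|^2)]^{s+1}} .$$
The terms have a common sign, so the partial sums are bounded by $|H_{12}|\le1$. After multiplication by $y_1y_2$, the $s$th term has conditional mean
$$\Big\|E\big[y_1(1+\|a_1\|^2)^{-s-1}a_1^{\otimes(2s+1)}\,\big|\,x_3,\dots,x_n\big]\Big\|^2\ge0.\qquad\square$$

Let $C=I-\mathbf 1\mathbf 1^t/N$, with columns $C_i$. Let $\mathcal V$ be the space of symmetric $N\times N$ matrices with zero diagonal and zero row sums. Its orthogonal complement among the symmetric matrices consists of the matrices $D+a\mathbf 1^t+\mathbf 1a^t$ with $D$ diagonal. Write $B^\circ$ for the projection of $B$ onto $\mathcal V$, and "ave" for the average over all permutation matrices $\pi$. This projection is the U-centring of [17]. Permutation variances of regression sums of squares go back at least to Box and Watson [2].

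**Lemma 2.6.** *Let $N\ge4$, and let $P$ and $B$ be symmetric $N\times N$ matrices. Then*

*i)* $\displaystyle \mathrm{ave}\,\{\mathrm{tr}(\pi^tP\pi B)\}^2\ge\frac{2\|P^\circ\|^2\|B^\circ\|^2}{N(N-3)}$;

*ii) if $B\mathbf 1=0$, then* $\displaystyle \|B^\circ\|^2=\|B\|^2-\frac N{N-2}\sum_iB_{ii}^2+\frac{(\mathrm{tr}B)^2}{(N-1)(N-2)}$.

**Proof.** (i) The trace is the sum of a contribution from $\mathcal V$ and one from $\mathcal V^\perp$. By Lemma A.1 these are orthogonal as functions of $\pi$, and the first has the stated mean square.

(ii) Among symmetric matrices with zero row sums, the complement of $\mathcal V$ is spanned by the $C_iC_i^t$, because $\mathrm{tr}(BC_iC_i^t)=B_{ii}$. Their Gram matrix is $(1-2/N)I+\mathbf 1\mathbf 1^t/N^2$, whose inverse is
$$\frac N{N-2}\,I-\frac{\mathbf 1\mathbf 1^t}{(N-1)(N-2)} .$$
Evaluating this quadratic form at the diagonal of $B$ gives $\|B-B^\circ\|^2$. $\square$

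The third lemma is the Hunt–Stein argument [11], written out for our setting.

**Lemma 2.7.** *Let $e_0$ have a law in $\mathcal E$ with $\Sigma=I$ that is invariant under sign changes of the columns. Let $V$ be the Cholesky factor of $e_0^tMe_0$, and let $\gamma_j$ be the mean squared length of its $j$th column. Consider the models $Y=A\beta+e_0L^t$, with $L$ lower triangular with positive diagonal. Every function $\hat\Sigma$ of $S$ satisfies*
$$\inf_{\beta,L}G(\hat\Sigma)\le\sum_j\log(n/\gamma_j).$$
*The same holds for every estimator if the law of $e_0$ is also invariant under left multiplication by the orthogonal matrices that fix the columns of $A$.*

**Proof.** The pairs $(\beta,L)$ form a solvable group under $(\beta,L)(\beta',L')=(\beta+\beta'L^t,LL')$. Let $\hat\beta$ be the least squares estimator. Then $g=(\hat\beta,T)$ equals $(\beta,L)\xi$, where $\xi$ is the value of $g$ at $Y=e_0$. The data are determined by $g$ and by the orthonormal frame $O=MY(T^t)^{-1}$, which is a function of $e_0$ alone.

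Write $\hat\Sigma=TK(g,O)T^t$. Its loss is
$$\ell(K,\xi)=\mathrm{tr}(KV^tV)-\log|K|-\log|V^tV|-p\ \ge0 .$$
In the first case $K$ does not involve $O$. In the second, the orthogonal matrices in question fix $\xi$ and act transitively on the frames, so $O$ is independent of $\xi$. In both cases we may argue for each fixed $O$ and average at the end.

Take a compact set $\mathcal C$ with $P(\xi\in\mathcal C)>0$, and let $\eta>0$. Let $\mu$ be right Haar measure. By Lemma A.2 there is a compact $\Theta_0$ of positive measure such that $\Theta=\Theta_0\mathcal C^{-1}$ has $\mu(\Theta)\le(1+\eta)\mu(\Theta_0)$. For $\xi\in\mathcal C$ we have $\Theta\xi\supset\Theta_0$, and hence
$$\int_\Theta\ell(K(\vartheta\xi,O),\xi)\,d\mu(\vartheta)\ge\int_{\Theta_0}\ell(K(g,O),\xi)\,d\mu(g).$$
The average risk over $\Theta$ is therefore at least $(1+\eta)^{-1}$ times
$$\inf_KE[\ell(K,\xi);\xi\in\mathcal C]=P(\xi\in\mathcal C)\log\big|E(V^tV\mid\xi\in\mathcal C)\big|-E[\log|V^tV|;\xi\in\mathcal C].$$

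Sign symmetry gives $EV^tV=\mathrm{diag}(\gamma_j)$. Letting $\eta\to0$ and letting $\mathcal C$ increase to the whole group, we find that the supremum of the risk is at least $\sum_j\log\gamma_j-E\log|V^tV|$. The risk of $\hat\Sigma_1$ is the constant $p\log n-E\log|V^tV|$. $\square$

**Proof of Theorem 2.1 (i).** By (3), it suffices to find a positive deficit of order $p-1$ that depends only on $M$ and $p$.

Append two further i.i.d. rows to $Z$, and two zero rows and columns to $M$. This does not change the residual sums of squares. In this proof $C$, $\mathcal V$ and $\pi$ refer to the new size $N+2\ge5$.

We first note that $M^\circ\ne0$. Otherwise $M_{ij}=a_i+a_j$ for all $i\ne j$. The two zero rows would then force $a=0$, and $M$ would be diagonal.

Let $z$ be one column of $Z$, let $X$ consist of the others, and let $Q$ project onto the range of $X$. Since $X^tMX\preceq X^tX$,
$$z^tMz-\mathrm{RSS}(z|X)=z^tMX(X^tMX)^{-1}X^tMz\ge\|QMz\|^2 .$$
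By exchangeability,
$$n-E\,\mathrm{RSS}(z|X)\ge E\Psi(Q,z),\qquad \Psi(Q,z)=\mathrm{ave}\,\|Q\pi^tM\pi z\|^2 .$$

*Claim.* Let $Q$ be any orthogonal projection of rank at least two, and suppose that $\Psi(Q,z)=0$. Then $z$ is constant, and $z=0$ if $M\mathbf 1\ne0$.

If $M\mathbf 1=0$, then $\Psi(Q,z)=\Psi(Q,Cz)$. In either case, the claim and compactness give $\Psi(Q,z)\ge c\|Cz\|^2$ with $c=c(M,p)>0$. Since $E\|Cz\|^2=N+1$, this is the required deficit.

To prove the claim, observe that if $M\mathbf 1\ne0$, then $M\mathbf 1$ is nonconstant and has a positive sum. Its permutations therefore span $\mathbb R^{N+2}$. This excludes a nonzero constant $z$ when $M\mathbf 1\ne0$.

Suppose now that $z$ is nonconstant. Take any nonconstant $w$ in the range of $Q$, and put $B=(wz^t+zw^t)/2$. Lemma 2.6 (i) gives $B^\circ=0$, so $CBC=CDC$ with $D$ diagonal. The matrix $CBC$ has rank one or two, and its range is spanned by $Cw$ and $Cz$.

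Since $\operatorname{rank}D\le\operatorname{rank}(CDC)+2\le4$, the support $J$ of $D$ is a proper subset of the indices. The vectors $C_j$, $j\in J$, are thus linearly independent. It follows that $J$ has one or two elements and that
$$w=w_0\mathbf 1+w',\qquad z=z_0\mathbf 1+z',\qquad (w'z'^t+z'w'^t)/2=D,\tag{10}$$
with $w'$ and $z'$ supported in $J$.

If $M\mathbf 1=0$, then $\mathrm{tr}(\pi^tM\pi D)=0$ for every $\pi$. Match one index of $J$ with a positive diagonal entry of $M$, and the other, if there is one, with a zero row. This gives a contradiction.

If $M\mathbf 1\ne0$, note that $z_0$ is the value of a majority of the coordinates of $z$. So $z'$, and $J=\operatorname{supp}z'$, do not depend on $w$. The off-diagonal entries in (10) vanish, which determines $w'$ up to a scalar. The range of $Q$ therefore lies in a two-dimensional space containing $\mathbf 1$, and so it contains $\mathbf 1$. Then $z$ is orthogonal to every permutation of $M\mathbf 1$. Hence $z=0$, again a contradiction. $\square$

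**Proof of Theorem 2.1 (ii).** The idea is that a small deficit forces the variances of the second and third coordinates onto rows whose first coordinate is the smallest in the sample. The statistic $\phi$ then tells these two kinds of row apart.

The estimator is equivariant under lower triangular transformations, so assume $\Sigma=I$. Let $x_l$ and $t_j$ be the columns of $X$ and $T$. Put
$$\Delta=\frac1nE(T_{21}^2+T_{31}^2+T_{32}^2),\qquad E_l[\,\cdot\,]=E[X_{1l}^2\,\cdot\,].$$
Each $E_l$ is the expectation under a probability law. Under that law, rows $2,\dots,n$ keep their joint distribution and are independent of row 1.

Since $\|x_l\|^2=\sum_{j\le l}T_{lj}^2$,
$$\sum_jg_j\|t_j\|^2=\sum_lg_l\|x_l\|^2-\sum_{j<l}(g_l-g_j)T_{lj}^2 .$$
Here $g_l-g_j\ge0$ for $j<l$, and $g_l-g_j\ge1$ for $j<l\le3$. The $g_l$ are symmetric in the rows, so $E[g_l\|x_l\|^2]=nE_lg_l$. Therefore
$$\Lambda:=\frac1nE\sum_jg_j\|t_j\|^2-E\sum_jg_j\ \le\ -\Delta-\theta\,(E_2\phi-E_3\phi).\tag{11}$$

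We show that $\Lambda\le-\theta/(2n)$. If $\Delta>2\theta$, this follows from $0\le\phi\le1$. Suppose that $\Delta\le2\theta$.

Let $U=P(|X_{21}|\le|X_{11}|\mid\text{row }1)$. When $|X_{11}|$ is maximal in its column, $X_{11}^2/\|x_1\|^2\ge1/n$. For $l=2,3$, Lemma 2.5 thus gives
$$\frac1nE_lU^{n-1}\le E_l\frac{X_{11}^2}{\|x_1\|^2}\le\frac1nET_{l1}^2\le\Delta .$$
Under $E_l$, the probability that row 1 is not the unique minimizer of $|X_{i1}|$ is consequently at most
$$(n-1)E_lU\le(n-1)(2n\theta)^{1/(n-1)}\le\frac1{8n}.$$
Hence $|E_l\phi-E_lH_{11}|\le1/(8n)$ for $l=2,3$.

Lemma 2.5, now with two regressors, gives
$$E_3H_{11}\le\frac1nE(T_{31}^2+T_{32}^2)\le\Delta\le\frac1{4n}.$$
On the other hand, $H_{11}\ge X_{12}^2/\|x_2\|^2$. By the Cauchy–Schwarz inequality,
$$E_2H_{11}\ge\frac1nE\frac{\sum_iX_{i2}^4}{\|x_2\|^2}\ge\frac{E\|x_2\|^2}{n^2}=\frac1n .$$
Thus $E_2\phi-E_3\phi\ge1/(2n)$, and (11) gives $\Lambda\le-\theta/(2n)$.

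Finally, $|g_j|\le2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Therefore
$$G\ge-\varepsilon\Lambda-4p\varepsilon^2\ge\frac{\theta^2}{64n^2p}.\qquad\square$$

**Proof of Theorem 2.1 (iii).** For small $\eta>0$, draw each row as follows. With probability $1-p\eta$ it is $N(0,\eta I)$. For each $l\le p$, with probability $\eta$ it is a *rare row of type $l$*. Such a row has independent centred normal coordinates, with variance $b$ in place $l$ and $\eta^2$ elsewhere. Choose $b\sim1/\eta$ so that the covariance is $I$. This law belongs to $\mathcal I$ and is sign symmetric.

Fix $l$, and let $H'$ project onto the first $l-1$ columns of $X$. Then
$$\sum_{j<l}T_{lj}^2=\|H'x_l\|^2\le\|x_l\|^2 .$$
Samples with no row of type $l$, and samples with two or more rare rows, contribute $O(\eta)$ to the mean of this quantity. The remaining samples have probability at most $n\eta$ and contain a single rare row $i$, of type $l$. For them,
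$$\|H'x_l\|^2\le2X_{il}^2H'_{ii}+2\sum_{k\ne i}X_{kl}^2 .$$

Given the types, $H'_{ii}$ is independent of $X_{il}$. It tends to zero in probability, since the first $l-1$ coordinates have order $\eta$ in row $i$ and are $N(0,\eta I)$ in the other $n-1\ge l-1$ rows. These samples therefore contribute $o(1)$.

Thus $ET_{lj}^2\to0$ for all $j<l$, and $\gamma_j\to n$ in Lemma 2.7. That lemma completes the proof. $\square$

**Proof of Theorem 2.2.** For $p=1$, apply Lemma 2.7 to normal errors, for which $\gamma_1=n$.

Let $p=2$. We shall pass to a family of laws on which a given estimator is nearly invariant. Yu and Chow [18] used an idea of this kind for the empirical distribution function.

Fix $0<\eta<1/2$. Let $\xi_i,\zeta_i$ be i.i.d. symmetric variables of variance one whose absolute values are uniform on a short interval. Put
$$c(\rho)=-E\log(\xi_1\zeta_2-\rho\,\xi_2\zeta_1)^2 .$$
Then $c(1)<\infty$. Choose the interval so short, and $\lambda$ so large, that $\lambda^{-2}\le\eta$ and $c(\rho)\le\eta$ for $0\le\rho\le\lambda^{-2}$. For $s\in\Omega=\{\lambda,\lambda^2,\dots\}$, let $F_s$ be the law of $(s\xi_1,\zeta_1/s)$.

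For $\mathbf s\in\Omega^n$, let $E_{\mathbf s}$ refer to independent rows with laws $F_{s_1},\dots,F_{s_n}$. Let $s_+$ and $s_-$ be the largest and smallest entries of $\mathbf s$. Keeping one term in the Cauchy–Binet formula gives
$$E_{\mathbf s}\log|S|\ge2\log(s_+/s_-)-c_{\mathbf s},\qquad c_{\mathbf s}=c(s_-^2/s_+^2).$$
Here $c_{\mathbf s}\le c_0=\max\{c(1),\eta\}$, and $c_{\mathbf s}\le\eta$ unless $\mathbf s$ is constant. In particular, sampling from any finite mixture of the $F_s$ gives a law in $\mathcal I$.

Suppose that $\hat\Sigma$ has gain at least $\gamma\ge0$ throughout $\mathcal I$. By convexity of the loss, we may assume that it is symmetric in the rows. The numbers
$$a(\mathbf s)=n\,s_+^{-2}E_{\mathbf s}\hat\Sigma_{11},\qquad b(\mathbf s)=n\,s_-^2E_{\mathbf s}\hat\Sigma_{22}$$
are positive, and they are finite because the risks are finite.

Take the uniform mixture over a finite set $\Omega_0\subset\Omega$. Its covariance is $\mathrm{diag}(\sigma_1,\sigma_2)$, where $\sigma_1$ and $\sigma_2$ are the means of $s^2$ and $s^{-2}$ over $\Omega_0$. The inequalities of Hadamard and Jensen give
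$$2-\gamma\ \ge\ \frac1{|\Omega_0|^n}\sum_{\mathbf s\in\Omega_0^n}\Big[\frac{a(\mathbf s)s_+^2}{n\sigma_1}+\frac{b(\mathbf s)s_-^{-2}}{n\sigma_2}-\log\{a(\mathbf s)b(\mathbf s)\}-c_{\mathbf s}\Big].\tag{12}$$

We first show that $a$ and $b$ are bounded. Let $B_d$ be the supremum of $\max(1,a,b)$ over vectors with at most $d$ distinct entries, and let $B_0=1$. Take $|\Omega_0|=d\le n$, and let $B$ be the largest value of $a$ or $b$ on vectors that use all of $\Omega_0$. For these vectors, $s_+^2\ge\sigma_1$ and $s_-^{-2}\ge\sigma_2$. So (12) yields
$$\frac B{nd^n}\le2+c_0+2\log\max(B,B_{d-1}).$$
This bounds $B$ independently of $\Omega_0$ if $B_{d-1}<\infty$. By induction, $B_n<\infty$.

By Lemma A.3, there are an infinite set $\Omega_1\subset\Omega$ and positive multiples $a_0,b_0$ of $\eta$ such that
$$a_0-\eta<a(\mathbf s)\le a_0,\qquad b_0-\eta<b(\mathbf s)\le b_0$$
whenever $\mathbf s$ has $n$ distinct entries in $\Omega_1$. Take $\Omega_0\subset\Omega_1$ with $k$ elements. Summing geometric series gives
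$$\sigma_1\le\frac{(\max\Omega_0)^2}{k(1-\eta)},\qquad \sigma_2\le\frac{(\min\Omega_0)^{-2}}{k(1-\eta)} .$$

The proportion of vectors with distinct entries tends to one as $k\to\infty$. Among them, a fraction $n/k$ contain $\max\Omega_0$, and the same fraction contain $\min\Omega_0$. On all other vectors, the bracket in (12) is at least $-2\log B_n-c_0$. Letting $k\to\infty$, we obtain
$$2-\gamma\ge(1-\eta)(a_0+b_0)-\log(a_0b_0)-3\eta\ge2+2\log(1-\eta)-3\eta .$$
Since $\eta$ is arbitrary, $\gamma=0$. $\square$

We turn to exchangeable errors. With an intercept, $P=C-M$ is an orthogonal projection of rank $q$, with $P\mathbf 1=0$ and $P_{ii}=h_i-1/N$. Lemma 2.6 (ii) shows that
$$\kappa=\|P^\circ\|^2/q .$$
Thus $0\le\kappa\le n/\nu$. The inequality $\sum_iP_{ii}^2\le q\max_iP_{ii}$ gives the other bound stated after (7).

If $n\ge p\ge3$ and $q\ge1$, then $N\ge5$ and $p-1\le N-3$. Consequently
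$$k-2\le\lambda_k\le k\quad(1\le k<p),\qquad \lambda_k\ge k/12\quad(2\le k<p).\tag{13}$$

**Lemma 2.8.** *Let $n\ge p\ge3$ and $m\ge2$, and let the design contain an intercept. For $1\le k<p$, the number $f(\kappa\lambda_k)$ is a deficit of order $k$ for every law in $\mathcal E$.*

**Proof.** For $k=1$ the deficit is zero, so let $k\ge2$. Let $Q$ project onto the range of $CX$. Put $z'=(C-Q)z$ and $v=z'/\|z'\|$. Both $z-z'$ and $(I-Q)Pz'$ lie in the span of the columns of $A$ and $X$. For every real $\tau$, therefore,
$$\mathrm{RSS}(z|X)\le\|z'-\tau(I-Q)Pz'\|^2=\|z'\|^2\big\{1-2\tau v^tPv+\tau^2(v^tPv-\|QPv\|^2)\big\}.\tag{14}$$
Permuting the rows of $Z$ preserves $\|z'\|$ and has the effect of replacing $P$ by $\pi^tP\pi$. We have $\mathrm{ave}\,\pi^tP\pi=(q/\nu)C$.

Apply Lemma 2.6 to $B=(wv^t+vw^t)/2$, and sum over an orthonormal basis of vectors $w$ for the range of $Q$. This gives
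$$\mathrm{ave}\,\|Q\pi^tP\pi v\|^2\ge\frac{\kappa q}{N(N-3)}\Big(k-\frac{2N}{N-2}\sum_iQ_{ii}v_i^2\Big).\tag{15}$$

Put $\ell_i=Q_{ii}+1/N$ and $x=\sum_i\ell_iv_i^2$. Then $\sum_i\ell_i=k+1$. Also $\ell_i+v_i^2\le1$, because $Q+\mathbf 1\mathbf 1^t/N+vv^t$ is an orthogonal projection. The inequalities of Cauchy–Schwarz and Jensen give
$$x^2\le(k+1)\sum_i\ell_iv_i^4\le(k+1)\sum_iv_i^2\ell_i(1-\ell_i)\le(k+1)x(1-x).$$
Hence $x\le(k+1)/(k+2)$, and the bracket in (15) is at least
$$k-\frac{2N}{N-2}\Big(\frac{k+1}{k+2}-\frac1N\Big)=\lambda_k .$$
Since $N(N-3)\le\nu^2$, the left side of (15) is at least $\kappa q\lambda_k/\nu^2$.

Now take $\tau=\nu/(\nu-\kappa\lambda_k)$. The average of the braces in (14) is at most $1-q/(\nu-\kappa\lambda_k)$, which is positive. By exchangeability and $E\|z'\|^2\le E\|Cz\|^2=\nu$,
$$E\,\mathrm{RSS}(z|X)\le\nu-\frac{\nu q}{\nu-\kappa\lambda_k}=n-f(\kappa\lambda_k).\qquad\square$$

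**Proof of Theorem 2.3.** (i) Fix a data matrix $Y_0$ whose residual matrix $S_0$ is nonsingular. Let
$$e=\pi CY_0+\mathbf 1\xi^t,\tag{16}$$
where $\pi$ is a uniform random permutation matrix. Take $\xi$ independent of $\pi$, centred and finite valued, with covariance $S_0/(nN)$ and an atom at zero.

This law is in $\mathcal E$ with $\Sigma=S_0/n$, and $\hat\Sigma_1$ has zero risk under it. For a suitable $\beta$, the point $Y_0$ has positive probability. An estimator with nonnegative gain throughout $\mathcal E$ must therefore equal $\hat\Sigma_1$ at every such $Y_0$.

(ii) By (3), (13) and Lemma 2.8, we need only show that $\kappa>0$. If $\kappa=0$, then $P=CDC$ for a diagonal matrix $D$, and
$$0=PM=CDC(I-D)C .$$
For distinct $i,j,k,l$, multiply on the left by $(C_i-C_j)^t$ and on the right by $C_k-C_l$. The result is
$$(D_{ii}-D_{jj})(D_{kk}-D_{ll})=0 .$$
So all but at most one of the diagonal entries of $D$ are equal, and $P=aC+bC_iC_i^t$ for some $i$. Since $P$ is a projection of rank between $1$ and $\nu-3$, its range is the line through $C_i$. This is the excluded design. $\square$

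The laws (16) belong to $\mathcal E$ for any design with an intercept, provided that $S$ is nonsingular for every permutation, and $S$ does not depend on $\xi$. The gains of the estimators in Theorems 2.3 (ii) and 2.4 therefore also hold in a completely randomized experiment with additive effects. There $\Sigma$ is the covariance of a fixed finite population, and the assignment is the only source of randomness.

**Proof of Theorem 2.4.** *Upper bounds.* Let
$$e_0=\sqrt\nu\,U+N^{-1/2}\mathbf 1\xi^t,$$
where $U$ is a uniformly distributed orthonormal $p$-frame in $\mathbf 1^\perp$ and $\xi$ is an independent standard normal vector. The matrix $U^tMU$ has a matrix beta law, whose log determinant is integrable. So the law of $e_0$ lies in $\mathcal E$, and it has both invariances required in Lemma 2.7.

Given $k$ columns of $U$, any other column is uniform on the unit sphere of a space of dimension $\nu-k$. Its residual is its projection onto a subspace of dimension $n-k$. The residual sums of squares of order $k$ for $e_0$ therefore have mean
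$$\nu\,\frac{n-k}{\nu-k}=n-f(k).$$
It follows that
$$\gamma_j=(p-j+1)\{n-f(j-1)\}-(p-j)\{n-f(j)\}=c_j .$$
Lemma 2.7 now gives $\Gamma(\mathcal E)\le\Gamma^*$.

The $c_j$ decrease from $c_1=n+q(p-1)/(\nu-1)$ to $c_p=n-f(p-1)$, and their sum is $np$. Since $\nu-p+1\ge\omega\nu$,
$$|c_j-n|\le f(p-1)\le\frac{qp}{\omega\nu},\qquad c_j\ge\omega n .\tag{17}$$
Using $-\log x\le(1-x)+(1-x)^2/x$ with $x=c_j/n$, we obtain
$$\Gamma^*\le\sum_j\frac{(n-c_j)^2}{nc_j}\le\omega^{-3}r .$$

*Lower bound.* Put $\rho=\kappa q/(n\nu)$ and $b=\sum_{k<p}(p-k)\lambda_k$. For $p\ge3$ we have $\sum_{k=2}^{p-1}k(p-k)\ge(p^3-p)/12$. Hence, by (13),
$$\frac{p^3-p}{144}\le b\le\frac{p^3-p}6 .$$
In (2), take
$$nd_j=1+\tau(2j-p-1),\qquad \tau=\frac{3\rho b}{p^3-p}.$$
Then $|nd_j-1|\le p\rho/2\le1/2$. By (4), Lemma 2.8 and $f(x)\ge qx/\nu$,
$$G\ge2\tau\rho b-\tau^2\,\frac{p^3-p}3=\frac{3\rho^2b^2}{p^3-p}\ge\frac{(p^3-p)\rho^2}{6912}\ge10^{-4}\kappa^2r .$$
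This completes the proof of (8).

*The estimator $\hat\Sigma_*$.* Take $d_j=1/c_j$. Under the law of $e_0$ the gain is exactly $\Gamma^*$, and (4) holds with equality for $\delta_k=f(k)$. For any law in $\mathcal E$, (4) and Lemma 2.8 therefore give
$$G(\hat\Sigma_*)\ge\Gamma^*-\sum_{k=1}^{p-1}(d_{k+1}-d_k)(p-k)\{f(k)-f(\kappa\lambda_k)\}.$$
On $[0,p-1]$ we have $f'\le q/(\omega^2\nu)$. By (13) and (17),
$$k-\kappa\lambda_k\le2+(1-\kappa)p,\qquad d_p-d_1=\frac{c_1-c_p}{c_1c_p}\le\frac{2qp}{\omega^2\nu n^2}.$$
These bounds and $p-k\le p$ yield (9).

Under the final hypotheses, $\kappa\to1$ and $\omega$ stays away from zero. The error term in (9) is then $o(r)$, while $\Gamma^*\ge10^{-4}\kappa^2r$ by (8). $\square$

## Appendix

**Lemma A.1** (Young's rule and Schur orthogonality; see [3]). *Let $N\ge4$, and let the symmetric group act on the symmetric $N\times N$ matrices by conjugation. Then $\mathcal V$ is the absolutely irreducible representation indexed by $(N-2,2)$, of dimension $N(N-3)/2$. Its complement contains only the representations indexed by $(N)$ and $(N-1,1)$.*

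*Matrix coefficients of inequivalent irreducible representations of a finite group are orthogonal. For an absolutely irreducible orthogonal representation $\varrho$ of dimension $d$, the group average of $\langle\varrho(\pi)x,y\rangle^2$ is $\|x\|^2\|y\|^2/d$.*

**Lemma A.2** ([4]; see also [1]). *Let $\mu$ be a right Haar measure on a solvable locally compact group. For every nonempty compact set $\mathcal K$ and every $\eta>0$, there is a compact set $\Theta_0$ with $\mu(\Theta_0)>0$ and $\mu(\Theta_0\mathcal K)\le(1+\eta)\mu(\Theta_0)$.*

**Lemma A.3** (Ramsey [16]). *If the $n$-element subsets of an infinite set are coloured with finitely many colours, then some infinite subset has all its $n$-element subsets of one colour.*
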